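# Identification Under Stealth When the Message Is Repeated

Claude

*Autonomous unpublished manuscript*

**Abstract.** An identification code of block length $n$ is used to send one uniformly chosen message $e^{n\tau}$ times, with independent encoder randomness each time. We ask how large $\tau$ can be if a warden's entire observation must stay close, in total variation, to an i.i.d. reference. We assume that the warden's channel is non-degenerate and that a full-support input distribution induces the reference. Let $I$ be the mutual information of this input over the receiver's channel. Against a noiseless warden, the optimal exponent is $I/2$ for every discrete memoryless channel. For group-symmetric channels with uniform input, it is $I/2$ if the receiver's channel is degraded with respect to the polar minus transform of the warden's channel. It is larger if $I$ exceeds the capacity of that transform. This gives a sharp threshold for binary symmetric channels. For erasure channels, we also determine the exponent in an explicit range beyond the threshold. The matching upper bounds are strong converses, valid for arbitrary stochastic encoders and any number of messages.

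## I. Introduction

In identification, a receiver, Bob, only decides whether the sender, Alice, has sent one particular message. Ahlswede and Dueck [2] showed that stochastic encoding then supports doubly exponentially many messages. A natural use is a beacon, where the message is the identity of a device and is announced again and again.

Ibrahim et al. [1] study identification when a warden, Willie, must not notice the communication. They require *semantic* stealth: every message must produce nearly the output that Willie expects. This is impossible if Bob's channel is a degraded version of Willie's, since Willie can then run Bob's tests. They contrast their criterion with *strong* stealth [4], which averages over the message. Zhang and Tan [5] showed, in the covert setting, that an averaged criterion can be met without a key even when the warden has the better channel. The message itself supplies the randomness.

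Both criteria concern one block. Here, we ask how often the same random identity can be announced before Willie notices. An identification message has exponentially many bits, so the answer can be exponential in $n$. We call its exponent the *lifetime exponent*.

One scheme is immediate. Give each message about $e^{nI}$ random codewords and send one of them at random. Willie sees nothing unusual until a codeword recurs, after about $e^{nI/2}$ blocks. However, an encoder need not use a codebook. It can add noise, mix codes of different rates, or spread its mass over nearly all sequences. Our main result is that no such choice improves the exponent against a noiseless warden, nor against explicit classes of noisy wardens. For symmetric channels, the amount of noise that Willie can tolerate is described by Arıkan's minus transform [11]. For erasure channels, we obtain exact exponents larger than $I/2$.

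The closest converse results that we know come from distribution testing and cryptography.

- Collision counting [6] tests uniformity with a number of samples of the order of the square root of the domain size, and this is optimal [7]. On $\{0,1\}^n$, this gives $2^{n/2}$ blocks regardless of Bob's noise.
- For pseudorandom codes [9], Garg, Gunn and Wang [10, Lemma 1] bound the number of statistically hidden codewords in terms of the key length.

Our bounds use Bob's noise and do not depend on the length of the message. The test is a kernel U-statistic, as in [8]. Its kernel is built from the truncated likelihood ratios of channel resolvability [3].

Sections II and III fix the setting. Section IV states the results and Section V evaluates them. The proofs are in Section VI and the Appendix, and Section VII lists what remains open.

## II. Background and Preliminaries

### A. Notation

Alphabets are finite and logarithms are natural. We write $d_{\rm TV}$ for total variation distance, $d_{\rm H}$ for Hamming distance, $H_b$ for binary entropy and $D_b$ for binary divergence. The output distribution of a channel $W$ with input distribution $P$ is $PW$. For a function $K$ of two variables and a distribution $\mu$, let
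$$K[\mu]=\sum_{z,z'}\mu(z)\mu(z')K(z,z').$$

### B. Channels

Bob observes the discrete memoryless channel $W:\mathcal X\to\mathcal Y$, and Willie observes $V:\mathcal X\to\mathcal Z$. Willie expects i.i.d. symbols with distribution $Q_Z$.

**Standing assumption.** The channel $V$ is non-degenerate, meaning that its rows are linearly independent. Moreover, $Q_Z=PV$ for a distribution $P$ of full support.

This $P$ is unique. We set $Q_Y=PW$ and $I=I(P;W)$, assume $I>0$, and delete output symbols of probability zero.

We call $W$ *degraded* with respect to $V$ if $W=V\Gamma$ for some channel $\Gamma$. Suppose $\mathcal X$ is an abelian group. We call $V$ *symmetric* if $\mathcal X$ acts on $\mathcal Z$ so that $V(z+g|x+g)=V(z|x)$. Its *minus transform* [11] is
$$V^-(z,z'|u)=\frac1{|\mathcal X|}\sum_x V(z|u+x)V(z'|x).$$

### C. Two Inequalities

**Lemma 1** (von Bahr and Esseen [12]). For martingale differences $d_1,\dots,d_L$ and $1\le p\le2$,
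$$\mathbb E\Big|\sum_\ell d_\ell\Big|^p\le2\sum_\ell\mathbb E|d_\ell|^p .$$

**Lemma 2** (a case of Finner's inequality [13]). Let $\xi_1,\dots,\xi_j$ be independent, with $j\ge2$, and let $f\ge0$. Then
$$\mathbb E\prod_{a<b}f(\xi_a,\xi_b)^{1/(j-1)}\le\prod_{a<b}\big(\mathbb Ef(\xi_a,\xi_b)\big)^{1/(j-1)} .$$

## III. Code Classes

**Definition 1** (Identification code). An identification (ID) code consists of distributions $E_m$ on $\mathcal X^n$ and sets $\mathcal D_m\subseteq\mathcal Y^n$, for $m\in\mathcal M$ with $|\mathcal M|\ge2$. They satisfy
$$E_mW^n(\mathcal D_m^c)\le\lambda_1,\qquad E_mW^n(\mathcal D_{m'})\le\lambda_2\quad(m\ne m').$$

Alice draws $m$ uniformly, once, and sends $L$ independent samples of $E_m$. Willie knows the code but not $m$.

**Definition 2** (Repeated stealth). The $L$-fold stealth parameter of an ID code is
$$\delta_L=d_{\rm TV}\Big(\frac1{|\mathcal M|}\sum_m(E_mV^n)^{\otimes L},\;Q_Z^{nL}\Big).$$
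An exponent $\tau>0$ is *achievable* if some sequence of ID codes has $\lambda_1,\lambda_2,\delta_L\to0$ with $L=\lceil e^{n\tau}\rceil$. The *lifetime exponent* $\tau^\star$ is the supremum of the achievable exponents.

A pair $(R,\tau)$ is achievable if, in addition, $\frac1n\log\log|\mathcal M|\to R$. The *rate–lifetime region* is the closure of the set of achievable pairs.

We call $\tau_0$ a *strong converse bound* if, for all $\tau>\tau_0$ and $c>0$, every sequence of codes with $\lambda_1+\lambda_2\le1-2c$ satisfies
$$\delta_L\ge1-\frac1{|\mathcal M|}-o(1).$$
This implies $\tau^\star\le\tau_0$.

**Remark 1.** The case $L=1$ is strong stealth in total variation. For a fixed code and $L\to\infty$, the parameter $\delta_L$ tends to the fraction of messages with $E_mV^n\ne Q_Z^n$. Thus $L$ interpolates between averaged stealth and exact per-message stealth. A code with semantic leakage $\max_mD(E_mV^n\|Q_Z^n)\le\delta$, as in [1], has $\delta_L\le\sqrt{L\delta/2}$ by Pinsker's inequality. Repeated stealth does not imply semantic secrecy, since Willie may be able to test any one identity that he names.

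## IV. Results

We start with a lower bound for all channels. Let $P_j$ be the joint distribution of $j$ outputs $Z_1,\dots,Z_j$ of $V$ that share one input:
$$P_j(z_1,\dots,z_j)=\sum_xP(x)\prod_{i=1}^jV(z_i|x).$$
Define
$$\psi_j(s)=\log\mathbb E_{P_j}\big[(P_j/Q_Z^j)^s\big],\qquad
\tau_{\rm r}=\inf_{j\ge2}\ \max_{0\le s\le1}\frac{(1+s)(j-1)I-\psi_j(s)}{j}.\tag{1}$$

**Theorem 1.** Every pair with $0<\tau<R<I$ and $\tau<\tau_{\rm r}$ is achievable.

**Corollary 1.** We have $\tau^\star\ge I/2$. The inequality is strict if $I(Z_1;Z_2)<I$.

*Proof.* At $s=0$, the $j$-th term of (1) equals $(1-1/j)I$. This is $I/2$ for $j=2$ and at least $2I/3$ otherwise. The term for $j=2$ has derivative $\frac12\big(I-I(Z_1;Z_2)\big)$ at $s=0$. ∎

The main theorem gives three situations in which no encoder does better than $I/2$.

**Theorem 2.** In each of the following cases, $\tau^\star=I/2$, and this is a strong converse bound.

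**(a)** The warden is noiseless, $Z=X$. The channel $W$ is arbitrary.

**(b)** The rows of $W$ are distinct, $I<H(P)$, $\mathcal Z=\mathcal X$, and $\min_xV(x|x)\ge1-\eta$. Here $\eta>0$ is a constant that depends only on $W$ and $P$.

**(c)** Both channels are symmetric, $P$ is uniform, and $W$ is degraded with respect to $V^-$.

For symmetric $V$ and uniform $P$, the capacity of $V^-$ is $D(V^-(\cdot|0)\|Q_Z^2)=I(Z_1;Z_2)$. So $V^-$ governs both directions. The exponent is $I/2$ if $W$ is degraded with respect to $V^-$, and it is larger if $W$ has greater capacity than $V^-$.

For erasure channels we can go past this threshold.

**Theorem 3.** Let $P$ be uniform on $q\ge2$ symbols. Let $V$ and $W$ be erasure channels that deliver a symbol with probabilities $\alpha>0$ and $\beta>0$, respectively. Then
$$\tau^\star=\begin{cases}\frac12\beta\log q,&\beta\le\alpha^2,\\[4pt]
\frac12\big[\beta\log q+D_b(\beta\|\alpha^2)\big],&\alpha^2<\beta\le\dfrac{q\alpha^2}{1+(q-1)\alpha^2}.\end{cases}$$
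In both ranges, this is a strong converse bound.

**Theorem 4.** If $W$ is degraded with respect to $V$, every achievable pair satisfies $\tau\le R\le I$. If Theorem 2 or Theorem 3 also applies, the rate–lifetime region is
$$\{(R,\tau):\ 0\le\tau\le R\le I,\ \ \tau\le\tau^\star\}.$$

Degradedness is automatic in cases (a) and (c) of Theorem 2. In these regions, a long lifetime costs no identification rate. Instead, it requires the rate to be large enough.

**Remark 2.** Theorem 2 also determines the lifetime exponent if divergence replaces total variation in Definition 2. The upper bound carries over by Pinsker's inequality, and the lower bound is shown in Section VI-A. Exponents above $I/2$ are proved achievable only in total variation.

**Remark 3.** Some condition on $V$ is needed for a finite lifetime. If $P'V=PV$ and $P'W\ne PW$, the two encoders $P^n$ and $P'^n$ give $\delta_L=0$ for every $L$.

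## V. Examples

### A. Two Binary Symmetric Channels

Let $W={\rm BSC}(p_Y)$ and $V={\rm BSC}(p_Z)$, with $p_Y,p_Z<1/2$ and a uniform reference. The channel $V^-$ is equivalent to ${\rm BSC}(2p_Z(1-p_Z))$. Theorem 2(c) and Corollary 1 give
$$\tau^\star=\tfrac12\big(\log2-H_b(p_Y)\big)\quad\Longleftrightarrow\quad p_Y\ge2p_Z(1-p_Z).$$
For $p_Y=0.18$, a warden with crossover probability $0.1$ limits the exponent exactly as much as a noiseless warden. Against any noisier warden, the exponent is larger.

### B. Two Identical Erasure Channels

Suppose Willie is just another receiver, so that $\alpha=\beta$. Theorem 3 applies when $\beta\ge1/(q-1)$. For $q=4$ and $\beta=1/2$, identification rates up to one bit per symbol are achievable, and the optimal number of repetitions is about $2^{0.604n}$. Semantic stealth does not allow even two messages on this pair of channels.

### C. Keyed Codes That Look Uniform

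Consider a keyed encoder on $\{0,1\}^n$ that produces independent codewords given the key. Suppose that, with probability tending to one, its keyed detector accepts codewords corrupted by ${\rm BSC}(p)$ and rejects uniform strings. Zero-bit pseudorandom codes [9] have these properties.

The test behind Theorem 2(a) does not depend on the code. It distinguishes the codewords from uniform strings using $e^{n\tau}$ samples, for any $\tau>\frac12(\log2-H_b(p))$ and any key length. The construction behind Theorem 1 shows that this exponent is optimal when computation is unrestricted.

## VI. Proofs

Unless they are arguments of a single-letter channel, $x,y,z$ now denote blocks of length $n$. We write
$$Q=Q_Z^n,\qquad r(x,y)=\frac{W^n(y|x)}{Q_Y^n(y)},\qquad L=\lceil e^{n\tau}\rceil .$$

### A. Proof of Theorem 1

We use an independent random codebook for each message, as in [5].

*1) Code construction.* Choose $j_0\ge2$ with $\tau<Rj_0/(j_0+1)$. Since $\tau<\tau_{\rm r}$, there are $R<R'<R''<I$ and $s_2,\dots,s_{j_0}\in[0,1]$ such that
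$$j\tau+\psi_j(s_j)<(1+s_j)(j-1)R',\qquad 2\le j\le j_0.\tag{2}$$
Put $s_j=0$ for $j>j_0$. Let $N=\lceil e^{nR'}\rceil$ and $|\mathcal M|=\lceil\exp(e^{nR})\rceil$.

Draw $x_{m,i}\sim P^n$ independently, for $m\in\mathcal M$ and $i\le N$. With probability $1/n$, the encoder $E_m$ sends a fresh sample of $P^n$. Otherwise it sends $x_{m,i}$ for a uniform index $i$. The decision sets are
$$\mathcal D_m=\bigcup_{i\le N}\{y:r(x_{m,i},y)>e^{nR''}\}.$$

*2) Identification errors.* The missed-identification probability is at most
$$\frac1n+\frac1N\sum_iW^n\big(\{y:r(x_{m,i},y)\le e^{nR''}\}\,\big|\,x_{m,i}\big).$$
The summands are i.i.d. in $[0,1]$, and their mean vanishes because $R''<I$.

The false-identification probability is at most $\frac1n+\frac1N\sum_iW^n(\mathcal D_{m'}|x_{m,i})$. Given the codebook of $m'$, these summands are i.i.d. with mean $Q_Y^n(\mathcal D_{m'})\le Ne^{-nR''}\to0$.

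By Hoeffding's inequality, the probability that any of these $|\mathcal M|^2$ averages exceeds its mean by $1/n$ is at most $|\mathcal M|^2e^{-2N/n^2}\to0$.

*3) Stealth.* Let $\widehat\Pi$ be the mixture in Definition 2, and let $\Pi=\mathbb E\widehat\Pi$ be its average over codes. The Appendix proves
$$2d_{\rm TV}(\Pi,Q^{\otimes L})\le\sum_{j\ge2}(4n)^jN^{1-j}\big(L^je^{n\psi_j(s_j)}\big)^{1/(1+s_j)}.\tag{3}$$
The terms with $j\le j_0$ vanish by (2). For large $n$, the others sum to at most $2N(4nL/N)^{j_0+1}$, which vanishes by the choice of $j_0$.

For each $\omega\in\mathcal Z^{nL}$, the variance of $\widehat\Pi(\omega)$ is at most $\Pi(\omega)/|\mathcal M|$. Since $\tau<R$,
$$\mathbb E\chi^2(\widehat\Pi\|\Pi)\le|\mathcal Z|^{nL}/|\mathcal M|\to0.\tag{4}$$
Thus $\mathbb E\delta_L\to0$. By Markov's inequality, some sequence of codes meets all requirements. ∎

To justify Remark 2, let $\tau<I/2$ and take $R'>2\tau$. Condition on Alice's choices of indices, and average over codebooks. The divergence of her inputs from $P^{nL}$ is then $nH(P)$ times the number of blocks that repeat an earlier index. Convexity and data processing give $D(\Pi\|Q^{\otimes L})\le nH(P)L^2/N\to0$. Together with (4),
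$$\mathbb ED(\widehat\Pi\|Q^{\otimes L})=\mathbb ED(\widehat\Pi\|\Pi)+D(\Pi\|Q^{\otimes L})\to0.$$

### B. A Converse Based on Pairs of Blocks

The converse has two parts. Reliable identification forces two independent inputs to have unusually large overlap at Bob's output. Willie then detects this overlap by comparing all pairs of his blocks.

Let $Z_1,\dots,Z_L$ now be i.i.d. blocks with distribution $\mu$. A sequence of tests *detects* a class of distributions if its rejection probability tends to zero for $\mu=Q$, and tends to one uniformly over the class. A union of a fixed number of detectable classes is detectable.

*1) What Willie can measure.* For a symmetric kernel $K:\mathcal Z^n\times\mathcal Z^n\to\mathbb R$, put
$$a=\max\{1,|K|[Q]\},\qquad A=\max_z\sum_{z'}Q(z')|K(z,z')|,\qquad B=\max|K|.$$
A sequence of kernels is *admissible* if
$$a\Big(\frac AL+\frac{nB}{L^2}\Big)\to0.\tag{5}$$

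**Lemma 3.** If $K$ is admissible and $\epsilon>0$, the class $\{\mu:|K[\mu]-K[Q]|\ge\epsilon\}$ is detectable.

*Proof.* We may assume $B>0$. Let $U_K$ be the average of $K(Z_\ell,Z_{\ell'})$ over all $\ell<\ell'$. Put $t=n(1+\log|\mathcal Z|)$ and $\theta=2A+tB/L$. Reject if any of the following occurs:

(i) $\max_z\frac1L\sum_\ell|K(z,Z_\ell)|>\theta$;

(ii) $U_{|K|}>2a$;

(iii) $|U_K-K[Q]|>\epsilon/2$.

The first two events catch the distributions for which $U_K$ could have a large variance.

Let $\Delta=\max_z\sum_{z'}\mu(z')|K(z,z')|$ and $w=|K|[\mu]$. Terms of $U_K$ with disjoint indices are independent. Two terms that share one index have covariance at most $\Delta w$, and each term has variance at most $Bw$. The same holds for $U_{|K|}$. Hence, whenever $\Delta\le2\theta$,
$$\operatorname{Var}U_K,\ \operatorname{Var}U_{|K|}\le vw,\qquad v=\frac{8\theta}L+\frac{4B}{L^2}.\tag{6}$$
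By (5), $av\to0$.

Suppose $\mu=Q$. For each $z$,
$$\mathbb E\exp\Big(\sum_\ell|K(z,Z_\ell)|/B\Big)\le e^{(e-1)LA/B}.$$
So (i) has probability at most $|\mathcal Z|^ne^{-t}=e^{-n}$. By (6) and Chebyshev's inequality, (ii) and (iii) have probabilities at most $v$ and $4av/\epsilon^2$.

Now suppose $|K[\mu]-K[Q]|\ge\epsilon$. There are three cases.

- If $\Delta>2\theta$, take $z$ attaining $\Delta$. The average in (i) has mean $\Delta$ and variance at most $B\Delta/L$. So (i) fails with probability at most $4B/(L\Delta)\le2/t$.
- If $\Delta\le2\theta$ and $w>4a$, then (ii) fails with probability at most $4v/w\le v$.
- If $\Delta\le2\theta$ and $w\le4a$, then (iii) fails with probability at most $16av/\epsilon^2$. ∎

Willie can also check input types. Let $\mathcal T$ be the set of inputs whose type is within $n^{-1/4}$ of $P$ in maximum norm. Call an encoder $E$ *typical* if $E(\mathcal T)\ge1-n^{-1/2}$.

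**Lemma 4.** The class of outputs $EV^n$ of encoders that are not typical is detectable.

*Proof.* Reject if one of the first $n$ blocks has type farther than $n^{-1/3}$ from $Q_Z$. Under $Q$, this has probability at most $2n|\mathcal Z|e^{-2n^{1/3}}$.

Let $x\notin\mathcal T$. Since the rows of $V$ are independent, the expected output type is at distance at least $c_Vn^{-1/4}$ from $Q_Z$, for a constant $c_V>0$. For large $n$, such an input causes rejection with probability at least $1/2$. An encoder that is not typical therefore passes with probability at most $(1-n^{-1/2}/2)^n\to0$. ∎

*2) What reliability forces.* Fix $\gamma>0$ and let $B_0=e^{n(I+\gamma)}$. Define the truncated likelihood ratio and its overlap kernel by
$$\varphi_x(y)=r(x,y)\,\mathbf 1\{x\in\mathcal T,\ r(x,y)\le B_0\},\qquad k(x,x')=\langle\varphi_x,\varphi_{x'}\rangle.$$
Inner products and norms of functions of $y$ are taken under $Q_Y^n$. Since $\|\varphi_x\|_1\le1$ and $\sum_{x'}P^n(x')\varphi_{x'}\le1$ pointwise,
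$$0\le k\le B_0,\qquad\sum_{x'}P^n(x')k(x,x')\le1.\tag{7}$$

For an encoder $E$, let $g_E=EW^n/Q_Y^n$ and $\varphi_E=\sum_xE(x)\varphi_x$. Given $x\in\mathcal T$, the variable $\log r(x,Y)$ is a sum of $n$ bounded independent terms with total mean $nI+O(n^{3/4})$. Thus there is $\zeta_n\to0$ such that every typical $E$ satisfies
$$\|g_E-\varphi_E\|_1\le\zeta_n.\tag{8}$$
If also $d_{\rm TV}(EW^n,Q_Y^n)\ge c$, then for large $n$,
$$k[E]=\|\varphi_E-1\|_2^2+2\|\varphi_E\|_1-1\ \ge\ (2c-\zeta_n)^2+1-2\zeta_n\ \ge\ 1+3c^2.\tag{9}$$

*3) The criterion.* It remains to find kernels on Willie's side that dominate $k$ on average over his noise.

**Lemma 5.** Suppose that for each $\tau>\tau_0$ there are $\gamma>0$ and a kernel $K$, which is a sum of at most two admissible kernels, such that $K[Q]\le1+o(1)$ and, for large $n$,
$$\sum_{z,z'}V^n(z|x)V^n(z'|x')K(z,z')\ge k(x,x')\qquad\text{for all }x,x'.\tag{10}$$
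Then, for each $\tau>\tau_0$ and $c>0$, the class $\{EV^n:d_{\rm TV}(EW^n,Q_Y^n)\ge c\}$ is detectable. Moreover, $\tau_0$ is a strong converse bound.

*Proof.* Lemma 4 handles encoders that are not typical. For the others, (9) and (10) give $K[EV^n]-K[Q]\ge2c^2$ for large $n$. One admissible summand contributes at least $c^2$, so Lemma 3 applies.

Now let $\lambda_1+\lambda_2\le1-2c$. The distributions $E_mW^n$ have pairwise distance at least $2c$. At most one of them is at distance less than $c$ from $Q_Y^n$. The test rejects every other message with probability $1-o(1)$, and it rejects $Q$ with probability $o(1)$. ∎

### C. Proof of Theorem 2

Corollary 1 gives the lower bound. For the converse, let $\tau>I/2$ and take $0<\gamma<2\tau-I$, so that $nB_0/L^2\to0$. We construct a kernel for Lemma 5 in each case.

*1) Case (a).* Take $K=k$. By (7), we have $a=1$, $A\le1$, $B\le B_0$ and $K[Q]\le1$. Condition (10) holds with equality.

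*2) Case (b).* We split $k$ by Hamming distance. Close pairs are counted directly. For distant pairs, $k$ is small enough to pay for inverting $V$.

Choose $\epsilon\in(0,1/4)$ with
$$I+H_b(2\epsilon)+2\epsilon\log|\mathcal X|+2\epsilon<H(P),\tag{11}$$
and require $\gamma\le\epsilon/2$. Let $b<1$ be the largest Bhattacharyya coefficient between two distinct rows of $W$.

Write $|V^{-1}|$ for the entrywise absolute value of the inverse matrix. Let $\kappa\ge1$ be the least number that bounds its row sums and satisfies $Q_Z|V^{-1}|\le\kappa P$ entrywise. Then $\kappa\to1$ as $V$ tends to the identity. We can therefore choose $\eta\le\epsilon/4$, depending only on $W$ and $P$, so that
$$H(Q_Z)\ge H(P)-\epsilon/2,\qquad\kappa^4b^\epsilon\le1,\qquad\kappa^4\le e^{I/2}.\tag{12}$$

For close pairs, let $\mathcal S=\{z:Q(z)\le e^{-n(H(Q_Z)-\epsilon)}\}$ and
$$K_1(z,z')=4B_0\,\mathbf 1\{z,z'\in\mathcal S,\ d_{\rm H}(z,z')\le2\epsilon n\}.$$
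A Hamming ball of radius $2\epsilon n$ has at most $e^{n(H_b(2\epsilon)+2\epsilon\log|\mathcal X|)}$ points. By (11) and (12), the parameter $A$ of $K_1$ vanishes. So $K_1$ is admissible and $K_1[Q]\to0$.

Let $x,x'\in\mathcal T$ with $d_{\rm H}(x,x')\le\epsilon n$. By Markov's inequality, $V$ changes at most $\epsilon n$ symbols in the two blocks together with probability at least $1/2$. Both outputs lie in $\mathcal S$ with probability $1-o(1)$. For large $n$, the conditional mean of $K_1$ is thus at least $B_0\ge k(x,x')$. Inputs outside $\mathcal T$ have $k=0$.

For distant pairs, let $k_2=k\,\mathbf 1\{d_{\rm H}>\epsilon n\}$. The bound $\varphi_x(y)\varphi_{x'}(y)\le B_0\sqrt{r(x,y)r(x',y)}$ gives $k_2\le B_0b^{\epsilon n}$. Define $K_2$ by applying $(V^{-1})^{\otimes n}$ to both arguments of $k_2$. Its conditional mean given $(x,x')$ is exactly $k_2(x,x')$, so $K_2[Q]=k_2[P^n]\le1$.

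By (7) and the definition of $\kappa$, the parameters of $K_2$ satisfy
$$a,A\le\kappa^{2n},\qquad B\le\kappa^{2n}b^{\epsilon n}B_0.$$
By (12), $K_2$ is admissible. The sum $K_1+K_2$ satisfies the conditions of Lemma 5.

*3) Case (c).* Here Willie can simulate Bob's channel on the difference of two inputs. Write $W=V^-\Gamma_0$ and, on single letters, define
$$\Gamma(y|z,z')=\frac1{|\mathcal X|^2}\sum_{g,h}\Gamma_0(y+g-h\,|\,z+g,z'+h).$$
We claim that
$$\sum_{z,z'}V(z|x)V(z'|x')\Gamma(y|z,z')=W(y|x-x').\tag{13}$$
Indeed, fix $u=g-h$ and average over $h$. Symmetry of $V$ gives $(V^-\Gamma_0)(y+u|x-x'+u)$. By symmetry of $W$, this equals $W(y|x-x')$.

On blocks, let $f(y)=r(0,y)\mathbf 1\{r(0,y)\le B_0\}$ and
$$K_0(z,z')=\sum_y\Gamma^n(y|z,z')f(y),\qquad K(z,z')=\tfrac12\big[K_0(z,z')+K_0(z',z)\big].$$
Then $0\le K\le B_0$. Since $r(0,y-x')=r(x',y)$, equation (13) shows that the conditional mean of $K_0$ is
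$$\sum_yW^n(y|x)f(y-x')\ge\langle\varphi_x,\varphi_{x'}\rangle .$$
As $k$ is symmetric, (10) follows.

It remains to bound $A$. By construction, $\Gamma(y+g-h|z+g,z'+h)=\Gamma(y|z,z')$. Fix either argument of $\Gamma^n$ and draw the other from $Q$. The output $Y$ then has a distribution invariant under $\mathcal X^n$, so
$$\mathbb Ef(Y)\le\mathbb E\,r(0,Y)=\mathbb E\Big[|\mathcal X|^{-n}\sum_xr(x,Y)\Big]=1.$$
Hence $A\le1$, $K[Q]\le1$ and $a=1$. The kernel is admissible, and Lemma 5 applies. ∎

### D. Proof of Theorem 3

Here $I=\beta\log q$. Identify the input alphabet with $\mathbb Z_q$. From the output of $V^-$, one recovers the input when neither symbol is erased, which has probability $\alpha^2$. So Theorem 2(c) covers $\beta\le\alpha^2$.

In the second range, $\alpha,\beta<1$. Put
$$u=\frac{\beta(1-\alpha^2)}{(1-\beta)\alpha^2},\qquad\Lambda=\log(1-\alpha^2+\alpha^2u),\qquad D=D_b(\beta\|\alpha^2).$$
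The range is equivalent to $1<u\le q$, and substitution gives
$$D=\beta\log u-\Lambda<I.\tag{14}$$

*1) Direct part.* Let $\xi_1,\dots,\xi_j$ be i.i.d. Bernoulli$(\alpha)$ variables with sum $\nu$. Then $\psi_j(s)=\log\mathbb E\,q^{s(\nu-1)^+}$. Choose $s\in[0,1]$ with $q^s=u^{1/(j-1)}$. Since $(\nu-1)^+\le\sum_{a<b}\xi_a\xi_b$, Lemma 2 gives
$$\psi_j(s)\le\log\mathbb E\prod_{a<b}u^{\xi_a\xi_b/(j-1)}\le\frac j2\Lambda.$$
Therefore
$$\begin{aligned}(1+s)(j-1)I-\psi_j(s)&\ge(j-1)I+\beta\log u-\tfrac j2\Lambda\\&=\tfrac j2(I+D)+\big(\tfrac j2-1\big)(I-\beta\log u)\\&\ge\tfrac j2(I+D).\end{aligned}$$
Thus $\tau_{\rm r}\ge(I+D)/2$. This value is below $I$ by (14), so Theorem 1 gives $\tau^\star\ge(I+D)/2$.

*2) Converse part.* Willie uses only those pairs of blocks that share as many unerased positions as Bob typically receives.

Let $\tau>(I+D)/2$. By (14), also $\tau>D$. Choose $\gamma$ so small that $\beta'=\beta+\gamma/\log q<1$ and $D'=D_b(\beta'\|\alpha^2)$ satisfies
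$$D'<\tau,\qquad I+\gamma+D'<2\tau.\tag{15}$$
Put
$$j=\lfloor n\beta'\rfloor,\qquad b_i=\Pr\{{\rm Bin}(n,\beta)=i\},\qquad p=\Pr\{{\rm Bin}(n,\alpha^2)\ge j\}=e^{-nD'+o(n)}.$$
If $y$ has unerased set $S$, then $r(x,y)=q^{|S|}\mathbf 1\{y_S=x_S\}$. Hence
$$k(x,x')\le\sum_{i\le j}b_iq^i\operatorname*{avg}_{|S|=i}\mathbf 1\{x_S=x'_S\}.\tag{16}$$

Let $J$ be the set of positions unerased in both $z$ and $z'$. Set $K(z,z')=0$ if $|J|<j$. Otherwise, set
$$K(z,z')=\frac1p\sum_{i\le j}b_iq^i\operatorname*{avg}_{S\subseteq J,\,|S|=i}\mathbf 1\{z_S=z'_S\}.$$
Given $|J|\ge j$, a uniform $i$-subset of $J$ is a uniform $i$-subset of all positions. So the conditional mean of $K$ is the right side of (16), which proves (10).

Under $Q$, the unerased symbols are independent and uniform. Therefore $K[Q]\le1$, $A\le1/p$ and $B\le B_0/p$. By (15), $K$ is admissible, and Lemma 5 applies. ∎

### E. Proof of Theorem 4

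Let $(R,\tau)$ be achievable.

*1) The bound $R\le I$.* This is the counting argument of [3]. By Lemma 4 and $\delta_L\to0$, at least half of the encoders are typical for large $n$. Draw $N=\lceil e^{n(I+2\gamma)}\rceil$ independent inputs from such an encoder $E$. By (7),
$$\mathbb E\Big\|\frac1N\sum_i\varphi_{x_i}-\varphi_E\Big\|_2^2\le\frac{B_0}N.$$
By (8), some $N$-tuple therefore approximates $g_E$ within $\zeta_n+e^{-n\gamma/2}$ in the $1$-norm. Distinct messages need distinct tuples, so $|\mathcal M|\le2|\mathcal X|^{nN}$. Letting $\gamma\to0$ gives $R\le I$.

*2) The bound $\tau\le R$.* This is a key-length bound of the kind in [10, Lemma 1]. For large $n$, all messages but at most one have a set $\mathcal A_m$ with $E_mW^n(\mathcal A_m)\ge Q_Y^n(\mathcal A_m)+1/3$.

By degradedness, Willie can simulate Bob's outputs. He rejects if, for some such $m$, the frequency of $\mathcal A_m$ exceeds $Q_Y^n(\mathcal A_m)+1/6$. By Hoeffding's inequality, his false-alarm probability is at most $|\mathcal M|e^{-L/18}$. He misses each of these messages with probability at most $e^{-L/18}$. If $\tau>R$, both bounds vanish, which contradicts $\delta_L\to0$.

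*3) The region.* In the settings of Theorems 2 and 3, we have shown that $\tau_{\rm r}\ge\tau^\star$. Theorem 1 therefore achieves the interior of the stated region. ∎

## VII. Summary and Discussion

A random identity can be announced exponentially often without detection, even on channels where semantic stealth allows no identification. Under the standing assumption, the lifetime exponent is at least $I/2$. It equals $I/2$ for a noiseless warden and for the noisy wardens of Theorem 2. The reason is inequality (9): any typical encoder that Bob can tell apart from the reference has excess overlap between independent inputs. The overlap kernel is bounded by about $e^{nI}$, so about $e^{nI}$ pairs of blocks reveal the excess.

We have not determined $\tau^\star$ for all pairs of channels. For binary symmetric channels with $p_Y<2p_Z(1-p_Z)$, we show that it exceeds $I/2$ but do not find its value. For erasure channels, the range $\beta>q\alpha^2/(1+(q-1)\alpha^2)$ remains open. By Lemma 5, further upper bounds can be sought by constructing kernels, without any analysis of individual codes.

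## Appendix: Proof of (3)

We insert the codewords of one message one at a time, as in Lindeberg's replacement method. Let $h_x(z)=V^n(z|x)/Q(z)-1$ and $w=(1-1/n)/N$. For independent $x_1,\dots,x_N\sim P^n$, define
$$g_i=1+w\sum_{i'\le i}h_{x_{i'}},\qquad\Pi_i=\mathbb E\big[(g_iQ)^{\otimes L}\big].$$
Each $g_i$ is a probability density with respect to $Q$, and $g_i\ge1/n$. Moreover, $\Pi_0=Q^{\otimes L}$ and $\Pi_N=\Pi$.

Fix $x_1,\dots,x_{i-1}$ and write $g=g_{i-1}$. The density of $\mathbb E_{x_i}(g_iQ)^{\otimes L}$ with respect to $(gQ)^{\otimes L}$ is
$$\mathbb E_x\prod_{\ell=1}^L\Big(1+w\frac{h_x(z_\ell)}{g(z_\ell)}\Big)=1+\sum_{j=2}^Lw^j\sum_{|S|=j}F_j(z_S),\tag{17}$$
where
$$f_j(z_1,\dots,z_j)=\mathbb E_x\prod_{\ell\le j}h_x(z_\ell),\qquad F_j=\frac{f_j}{\prod_{\ell\le j}g(z_\ell)}.$$
The term $j=1$ vanishes because $\mathbb E_xh_x=0$.

Under $gQ$, the function $F_j$ has mean zero in each argument separately. Let $p=1+s_j$. Grouping the sets $S$ by their largest element gives martingale differences. Apply Lemma 1, condition on the variable with that largest index, and repeat. After $j$ steps,
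$$\mathbb E\Big|\sum_{|S|=j}F_j(Z_S)\Big|^p\le2^j\binom Lj\mathbb E|F_j|^p\le2^jL^jn^{js_j}\|f_j\|_{L^p(Q^{\otimes j})}^p.$$
The last inequality uses $g\ge1/n$.

Let $\rho_j=\mathbb E_x\prod_{\ell\le j}(1+h_x(z_\ell))$. This is the density of $P_j^n$ with respect to $Q^{\otimes j}$, so $\|\rho_j\|_p^p=e^{n\psi_j(s_j)}$. The function $f_j$ is obtained from $\rho_j$ by subtracting the $Q$-average in each argument in turn. Each such operation has norm at most two on $L^p$. Hence $\|f_j\|_p\le2^je^{n\psi_j(s_j)/p}$.

The $j$-th term of (17) therefore has $L^1$ norm at most
$$(4n)^jN^{-j}\big(L^je^{n\psi_j(s_j)}\big)^{1/p}.$$
Summing over $j$ and averaging over $x_1,\dots,x_{i-1}$ bounds $2d_{\rm TV}(\Pi_i,\Pi_{i-1})$. Summing over the $N$ replacements gives (3). ∎
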